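# Calibration of Stochastic Projected Wasserstein Gradient Flows under Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic projected Wasserstein gradient flow turns streaming data into a belief about a parameter, and the spread of this belief serves as an error bar. We ask whether this spread measures the sampling variability of the estimate. We answer the question in equilibrium, for small steps and isotropic Gaussian noise, when the particles are perturbed independently. After an explicit rescaling, the expected variance of the belief is between $\alpha/(\alpha+\rho)$ and $4$ times the variance of its mean, where $\alpha$ is the convexity parameter and $\rho$ the variance penalty. This holds in every dimension, for every smooth strongly convex loss and every convex constraint set with interior. The lower bound is attained, and $4$ cannot be replaced by a number below $2$. The main step shows that a stationary Langevin diffusion with convex potential has mean Wiener chaos degree at most $2$, and that at least a quarter of its variance is linear in the noise.

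## 1. Introduction

An estimator used for safety-critical decisions has to report how far it can be trusted. Lanzetti, Balta, Liao-McPherson, and Dörfler (2023) propose to do so by running stochastic gradient descent on a probability measure, the *belief*, and projecting its particles onto a convex set that encodes side information. They prove convergence to a Wasserstein ball around the optimizer, and they schedule maintenance from percentiles of the belief. Their optimizer is a Dirac measure, so the convergence theorem does not say what the spread of the belief means.

A standard way to give it a meaning is the online bootstrap, which runs randomly perturbed copies of stochastic gradient descent on one data stream (Fang et al., 2018). Its justification rests on asymptotic linearity. A projection destroys linearity, and the bootstrap can be inconsistent on the boundary of the parameter set (Andrews, 2000). In this work, we therefore ask: *by how much can a convex constraint distort the relation between the spread of the belief and the variability of its mean?*

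This is a question about Langevin diffusions that share part of their noise. Diffusions that share all of it are studied in the literature on synchronization (Burdzy et al., 2006; Gess et al., 2026). Farell (2026) bounds variances for Langevin chains with correlated noises, with constants that involve third derivatives of the potential. Mikulincer and Shenfeld (2024) study a different map from Wiener space to an isotropic log-concave measure, and bound the operator norm of its Malliavin derivative in mean square by a power of $\log d$. We know of no earlier bound on the distortion that is uniform in the constraint, the loss, and the dimension.

We make two contributions. First, we bound the distortion from both sides, for every value of the variance penalty (Theorem 3.2), and transfer the bounds to the algorithm of Lanzetti et al. (Corollary 4.1). Without the penalty, the lower bound is the classical upward bias of resampling estimates of variance (Efron and Stein, 1981). The upper bound and the sharp lower bound with the penalty are new. Second, we prove that log-concave Langevin diffusions are noise stable with universal constants (Theorem 3.3). This estimate is strong enough to recover a key inequality in the solution of Bourgain's slicing problem (Corollary 3.4).

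## 2. Background

This section fixes notation and recalls some facts from Malliavin calculus; see Nualart (2006). All proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm. Variances are total variances, so that $\operatorname{Var}(Y)=\|Y-\mathbb EY\|^2$, and similarly for a measure. The set $\mathcal P_2(\Theta)$ consists of the probability measures on $\Theta$ with finite second moment.

**Wiener chaos.** A square-integrable functional $Y$ of the increments of a Brownian motion $B$ has an orthogonal expansion $Y=\mathbb EY+\sum_{n\ge1}Y^{(n)}$. If $Y$ has a square-integrable Malliavin derivative $DY$, then

$$\mathbb E\int\big\langle (D_sY)(B),(D_sY)(\pm B)\big\rangle\,ds=\sum_{n\ge1}(\pm1)^{n-1}n\,\|Y^{(n)}\|^2,\tag{1}$$

$$\int|\mathbb E D_sY|^2ds=\|Y^{(1)}\|^2\le\operatorname{Var}(Y)\le\mathbb E\int|D_sY|^2ds.\tag{2}$$

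**Noise stability.** If $B=\sqrt r\,B^c+\sqrt{1-r}\,B^p$ for independent Brownian motions $B^c$ and $B^p$, Mehler's formula gives

$$\operatorname{Var}\big(\mathbb E[Y\mid B^c]\big)=\sum_{n\ge1}r^n\|Y^{(n)}\|^2.\tag{3}$$

The use of such expansions to measure sensitivity to noise follows Benjamini et al. (1999) and Chatterjee (2014).

## 3. Calibration in Probability Spaces

Consider the minimization of $\int V\,d\mu+\frac\rho2\operatorname{Var}(\mu)$ over $\mathcal P_2(\Theta)$, where $\rho\ge0$.

**Assumption 3.1.** The set $\Theta\subset\mathbb R^d$ is closed, convex, and has nonempty interior. The function $V:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex with $\alpha>0$, and $\nabla V$ is $\ell$-Lipschitz.

The gradient noise has a *common* part, which comes from the data, and a *private* part, which is drawn independently for each particle. Let $\kappa\in(0,1)$ be the private share of the noise variance, and let $r=1-\kappa$. In suitable units, a particle follows

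$$\theta_{k+1}=\operatorname{proj}_\Theta\Big[\theta_k-\tau\nabla V(\theta_k)-\tau\rho(\theta_k-m_k)+\sqrt{2\tau}\,\big(\sqrt r\,Z^c_k+\sqrt\kappa\,Z^p_k\big)\Big],\tag{4}$$

where the $Z$'s are independent standard Gaussian vectors, independent of $\theta_0\sim\mu_0$. The belief $\mu_k$ is the law of $\theta_k$ given the common noise, and $m_k$ is its mean. Private noise is needed: for $\kappa=0$ and small $\tau$, all particles undergo the same contraction and the spread tends to zero.

The flow associated with (4) is

$$dX_t=-\nabla V(X_t)\,dt-\rho(X_t-m_t)\,dt+\sqrt2\,dB_t+d\phi_t,\qquad B=\sqrt r\,B^c+\sqrt\kappa\,B^p.\tag{5}$$

Here $\phi$ is the inward normal reflection at $\partial\Theta$, the belief is $\mu_t=\operatorname{Law}(X_t\mid B^c)$, and $m_t$ is its mean. We compare

$$S=\lim_{t\to\infty}\mathbb E\operatorname{Var}(\mu_t)\qquad\text{and}\qquad F=\lim_{t\to\infty}\operatorname{Var}(m_t).$$

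The *spread* $S$ can be estimated from the particles of a single run. The *fluctuation* $F$ measures how much the estimate would change with another data stream.

### 3.1 Equilibrium

**Proposition 3.1 (Equilibrium).** *Let Assumption 3.1 hold.*

1. *Equation (5) has a stationary solution that is a functional of the past increments of $(B^c,B^p)$. It attracts, in $L^2$, the solution from any $\mu_0\in\mathcal P_2(\Theta)$. Thus $S$ and $F$ exist and do not depend on $\mu_0$.*
2. *For $\tau\le1/(\ell+\rho)$, the corresponding limits $S_\tau,F_\tau$ for (4) exist, and $(S_\tau,F_\tau)\to(S,F)$ as $\tau\to0$.*
3. *The stationary solution is an $L^2$ limit of stationary solutions of unconstrained problems whose potentials are smooth, $\alpha$-strongly convex, and have bounded derivatives of every order at least two.*

### 3.2 Calibration Analysis

For an unconstrained quadratic loss with $\rho=0$, linearity gives $F=\frac r\kappa S$. Our main result bounds the failure of this identity.

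**Theorem 3.2 (Calibration).** *Let Assumption 3.1 hold. For all $\rho\ge0$ and $\kappa\in(0,1)$,*

$$\frac{\alpha}{\alpha+\rho}\,F\;\le\;\frac r\kappa\,S\;\le\;c(r)\,F,\qquad c(r)=\frac{4+3r+r^2}{(1+r)^2}\in(2,4).\tag{6}$$

*Moreover:*

1. *The lower bound is attained for $\Theta=\mathbb R^d$ and $V(x)=\alpha|x|^2/2$. If $\rho=0$, it is attained exactly when $\Theta=\mathbb R^d$ and $V$ is quadratic.*
2. *The upper bound is sharp as $\kappa\to0$. For $\rho=0$, $\Theta=[0,1]$, and $V(x)=\alpha x^2/2$,*
$$\lim_{\alpha\to0}\lim_{\kappa\to0}\frac{rS}{\kappa F}=2=c(1).$$
3. *If $\Theta$ and $V$ are symmetric about a common point, $c(r)$ can be replaced by $(2+r+r^2)/(1+r^2)<2.21$.*

For example, if $\rho=0$ and the private noise matches the data noise, then $F\le S\le\frac{23}{9}F$. Any constraint then makes the spread strictly larger than the fluctuation, but the ratio of standard deviations stays below $1.6$.

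The upper bound comes from the following property of a single particle. For $\rho=0$, the stationary solution $X_0$ is a functional of $B$ alone, with law $\nu\propto e^{-V}\mathbf 1_\Theta$. Let

$$p_n=\|X_0^{(n)}\|^2/\operatorname{Var}(\nu),\qquad\text{so that}\qquad\textstyle\sum_{n\ge1}p_n=1.$$

**Theorem 3.3 (Low degree).** *Let Assumption 3.1 hold and let $\rho=0$. Then*

$$\sum_{n\ge1}np_n\le2,\qquad p_2\le\frac12,\qquad p_1\ge\frac14.$$

The first inequality says that the Gaussian Poincaré inequality in (2) loses at most a factor $2$ on $X_0$. The last says that a linear filter of the noise explains at least a quarter of the variance of $X_0$, whatever the geometry of $\Theta$.

The next consequence indicates the strength of this statement. With unspecified constants it is known: it follows from the bound of Guan (2024), which Klartag and Lehec (2024) used to solve the slicing problem, and Bizeul (2025) derives the slicing theorem from it.

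**Corollary 3.4 (Denoising).** *Let $X$ be log-concave in $\mathbb R^d$ with identity covariance, and let $Z$ be an independent standard Gaussian vector. Then*

$$\big\|X-\mathbb E[X\mid X+\sqrt6\,Z]\big\|^2\ge d/44.$$

## 4. Error Bars from Streaming Data

We now specialize to the linear model $y_k=W\theta^*+w_k$ of Lanzetti et al. (2023), with $W$ invertible and $\theta^*\in\Theta$. We use the stochastic gradient of their Lemma 4.1. Their Remark 4.1 allows a zero-mean perturbation $\zeta_k$, which we draw independently for each particle:

$$\theta_{k+1}=\operatorname{proj}_\Theta\Big[\theta_k-\tau\big(W^\top(W\theta_k-y_k)+\rho(\theta_k-m_k)+\zeta_k\big)\Big].\tag{7}$$

**Assumption 4.1 (Noise).** The vectors $W^\top w_k\sim\mathcal N(0,\sigma_c^2I)$ and $\zeta_k\sim\mathcal N(0,\sigma_p^2I)$ are all independent, with $\sigma_c,\sigma_p>0$.

If $W^\top w_k$ has another positive definite covariance $C$, one obtains isotropy by running the algorithm in the coordinates $C^{1/2}\theta$.

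**Corollary 4.1 (Calibration of the algorithm).** *Let $\Theta$ be as in Assumption 3.1, let Assumption 4.1 hold, and let $S_\tau,F_\tau$ be the equilibrium spread and fluctuation of (7). As $\tau\to0$, uniformly for $\theta^*$ in bounded subsets of $\Theta$,*

$$\frac{\sigma_{\min}(W)^2}{\sigma_{\min}(W)^2+\rho}-o(1)\;\le\;\frac{\sigma_c^2\,S_\tau}{\sigma_p^2\,F_\tau}\;\le\;c\!\left(\frac{\sigma_c^2}{\sigma_c^2+\sigma_p^2}\right)+o(1).$$

The uniformity covers parameters on the boundary or within $O(\sqrt\tau)$ of it, where the equilibrium is not asymptotically Gaussian. The user does not need to know which constraints are active.

**Remark 4.1 (Bias).** Like any standard error, $\sqrt F$ ignores bias, and the spread cannot control bias uniformly in the dimension. Let $\rho=0$, let $\Theta$ be a thin simplex of height one with apex $\theta^*=0$, and let $V(x)=\alpha|x|^2/2$. As $\alpha$ and the width tend to zero, $\nu$ tends to the law with density $d\,x^{d-1}$ on $[0,1]$. The squared mean of this law is $d(d+2)$ times its variance.

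## 5. Consequences for Predictive Maintenance

The case study of Lanzetti et al. (2023) estimates two decay rates, with $\Theta=\mathbb R^2_{\ge0}$, $W=\operatorname{diag}(-5,5)$, and $\rho=0.1$. Under Assumption 4.1, the two coordinates decouple. Corollary 4.1 then applies to each coordinate and, by independence, to every linear combination of the rates.

For such a combination, multiply the root mean square spread of the belief by $\sigma_c/\sigma_p$. In equilibrium and in the small-step limit, the result is between $0.998$ and $2$ times the true standard error. The upper factor is $1.6$ if $\sigma_p=\sigma_c$. Without this rescaling, the width of the belief reflects the chosen $\sigma_p$ and can be arbitrarily small compared with the standard error.

The case study uses consecutive differences of measurements, whose errors are correlated. Our statement applies to differences over disjoint pairs of measurements with independent isotropic Gaussian errors.

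## 6. Conclusions

With independent perturbations, the rescaled spread of a stochastic projected Wasserstein gradient flow measures the variability of its mean. The constraint and the loss inflate it by less than a factor $4$ in variance, and the variance penalty deflates it by at most the factor $\alpha/(\alpha+\rho)$. The best universal upper constant lies in $[2,4]$, and we have not determined it. Bounds for individual directions in a general convex set, and for temporally correlated data, also remain open.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

*Existence.* Replace $m$ in (5) by an adapted, mean-square continuous input $z$. The operator $\nabla V+\rho\operatorname{Id}+N_\Theta$, where $N_\Theta$ is the normal cone, is maximal monotone and its domain has interior. The equation therefore has a unique pathwise solution $X[z]$ (Cépa, 1998). By monotonicity,

$$|X_t[z]-\tilde X_t[\tilde z]|\le e^{-(\alpha+\rho)t}|X_0-\tilde X_0|+\rho\int_0^te^{-(\alpha+\rho)(t-s)}|z_s-\tilde z_s|\,ds.\tag{8}$$

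Hence $z\mapsto\mathbb E[X[z]\mid B^c]$ contracts the norm $\sup_{t\le T}\|z_t\|$ by the factor $\rho/(\alpha+\rho)$. Its fixed point gives the solution of (5).

*Stationarity.* The map $Y\mapsto Y-\mathbb E[Y\mid B^c]$ is an orthogonal projection in $L^2$, and so it is monotone. Two solutions of (5) thus satisfy $\|X_t-\tilde X_t\|\le e^{-\alpha t}\|X_0-\tilde X_0\|$. For $x_0\in\Theta$, Itô's formula gives

$$\frac d{dt}\|X_t-x_0\|^2\le-\alpha\|X_t-x_0\|^2+\frac{|\nabla V(x_0)|^2}{\alpha}+2d.$$

The solutions started from $x_0$ at time $-T$ therefore converge to a stationary solution as $T\to\infty$. The error at time $0$ is at most $Ce^{-\alpha T}$, where $C$ depends only on $\alpha$, $d$, and $|\nabla V(x_0)|$. This proves 1.

*Approximation.* These estimates hold with the same constants for the unconstrained flow with potential $V+\frac n2\operatorname{dist}(\cdot,\Theta)^2$. Their discrete analogues hold for (4), because its drift step is $(1-\tau\alpha)$-Lipschitz in $L^2$, and is $(1-\tau(\alpha+\rho))$-Lipschitz pointwise when the input is frozen. It thus suffices to prove convergence in $L^2$, uniformly on bounded time intervals.

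For reflected equations in a convex domain with Lipschitz coefficients and a deterministic start, this convergence is known both for the projected Euler scheme (Słomiński, 2001) and for penalization (Słomiński, 2013, Theorem 4.1). This covers constant inputs. Since (8) holds uniformly along the approximations, convergence extends successively to square-integrable starts, to adapted step inputs with finitely many values, and by density to $z=m$. All the fixed-point maps have contraction factor $\rho/(\alpha+\rho)$, so their fixed points converge too.

Finally, mollifying a penalized potential preserves $\alpha$-strong convexity and bounds all derivatives of order at least two. It changes the gradient, and hence the solution, by an arbitrarily small uniform amount. This proves 2 and 3. ∎

### A.2 Proof of Theorem 3.3

By Proposition 3.1(3) and Fatou's lemma, it suffices to treat $\Theta=\mathbb R^d$ with a smooth potential as described there. Let $H=\nabla^2V$ and $v=\operatorname{Var}(\nu)$. Along the stationary solution, define

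$$\partial_tJ_{s,t}=-H(X_t)J_{s,t},\qquad J_{s,s}=I.$$

The operator norm of $J_{s,t}$ is at most $e^{-\alpha(t-s)}$, and $D_sX_0=\sqrt2\,J_{s,0}$ for $s\le0$. The latter formula is standard for solutions started at time $-T$, and it passes to the limit because $D$ is closed.

*Step 1: the mean degree.* The generator $L=\Delta-\nabla V\cdot\nabla$ is self-adjoint in $L^2(\nu)$. On $L^2(\nu;\mathbb R^{d\times d})$, let

$$\mathcal A_1M=-LM+HM,\qquad\mathcal A_2M=-LM+HM+MH.$$

These are bounded self-adjoint perturbations of $-L$. Since $\operatorname{tr}(M^\top MH)\ge0$, we have $\mathcal A_2\succeq\mathcal A_1\succeq\alpha$, and hence $\mathcal A_2^{-1}\preceq\mathcal A_1^{-1}$. The Feynman–Kac formula gives

$$e^{-t\mathcal A_1}M(x)=\mathbb E_x\big[J_{0,t}^\top M(X_t)\big],\qquad e^{-t\mathcal A_2}M(x)=\mathbb E_x\big[J_{0,t}^\top M(X_t)J_{0,t}\big].$$

The first is the usual representation of the Witten Laplacian acting on each column; see, e.g., Chen et al. (2026, Appendix E.4).

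By the Clark–Ocone formula, $X_0-\mathbb EX_0=\sqrt2\int_{-\infty}^0\mathbb E[J_{s,0}\mid X_s]\,dB_s$. Therefore

$$v=2\int_0^\infty\|e^{-t\mathcal A_1}I\|^2dt=\langle I,\mathcal A_1^{-1}I\rangle,\tag{9}$$

which is the identity of Helffer and Sjöstrand (1994). Now (1) and stationarity give

$$v\sum_nnp_n=2\int_0^\infty\mathbb E|J_{0,t}|^2dt=2\langle I,\mathcal A_2^{-1}I\rangle\le2\langle I,\mathcal A_1^{-1}I\rangle=2v.$$

*Step 2: odd degrees outweigh even degrees.* Let $X'$ be the stationary solution driven by $-B$, with Jacobians $J'$. The process

$$Y_t=\int_{-\infty}^tJ_{s,t}(J'_{s,t})^\top ds$$

is bounded and stationary, and it solves $\dot Y=I-H(X)Y-YH(X')$. By convexity,

$$\tfrac12\tfrac d{dt}|Y|^2=\operatorname{tr}Y-\operatorname{tr}\big(Y^\top H(X)Y\big)-\operatorname{tr}\big(YH(X')Y^\top\big)\le\operatorname{tr}Y.$$

Integrating over $[0,1]$ and taking expectations gives $\mathbb E\operatorname{tr}Y_0\ge0$. By (1),

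$$v\sum_n(-1)^{n-1}np_n=2\,\mathbb E\operatorname{tr}Y_0\ge0.$$

*Step 3: conclusion.* The two steps give $2p_2\le\sum_{n\text{ even}}np_n\le\frac12\sum_nnp_n\le1$. Moreover, $2\ge p_1+2p_2+3(1-p_1-p_2)$, so that $p_1\ge(1-p_2)/2\ge1/4$. ∎

### A.3 Proof of Theorem 3.2

*Upper bound for $\rho=0$.* By (3) and the law of total variance,

$$F=v\sum_np_nr^n,\qquad S=v-F.\tag{10}$$

Let $a(n)$ be the decreasing affine function that agrees with $r^n$ at $n=1$ and $n=3$. By convexity, $r^n\ge a(n)$ for every positive integer $n\ne2$, while $r^2=a(2)-r(1-r)^2/2$. Theorem 3.3 gives $\sum_np_na(n)\ge a(2)$, and hence

$$\frac Fv\ge\frac{r+r^3}2-\frac{r(1-r)^2}2\,p_2\ge\frac{r(1+r)^2}4.\tag{11}$$

Since $4-r(1+r)^2=\kappa(4+3r+r^2)$, this reads $S\le g^2F$ with $g^2=\kappa c(r)/r$.

*Upper bound for $\rho>0$.* We compare the flow with one that has no interaction. Let $X$ be the stationary solution, let $\bar m=\mathbb EX_0$, and set $\eta=g^2/(1+g^2)$. Let $\tilde X$ be the stationary solution with the same noise and constraint, no variance penalty, and potential $V+\frac{\eta\rho}2|\cdot-\bar m|^2$. Write $s,f$ for the square roots of $S,F$, and $\tilde s,\tilde f$ for the same quantities for $\tilde X$. By the previous step, $u:=g\tilde f$ satisfies $u\ge\tilde s$ and $u>0$.

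The norm $\|X_t-\tilde X_t\|$ is constant in time. Monotonicity of $\nabla V$ and of the reflection therefore implies

$$\mathbb E\big\langle X_0-\tilde X_0,\;(X_0-m_0)-\eta(\tilde X_0-\bar m)\big\rangle\le0.$$

Split $L^2$ orthogonally into constants, centered functions of $B^c$, and variables with zero conditional mean given $B^c$. The constants contribute $\eta|\mathbb E\tilde X_0-\bar m|^2\ge0$. By Cauchy–Schwarz and $\eta=(1-\eta)g^2$, the second part contributes at least

$$\eta\tilde f(\tilde f-f)=(1-\eta)\,u(u-gf).$$

The third part contributes at least

$$(s-\tilde s)(s-\eta\tilde s)=(1-\eta)s(s-\tilde s)+\eta(s-\tilde s)^2\ge(1-\eta)\,s(s-u).$$

Adding these and dividing by $1-\eta$ gives $(s-u)^2+u(s-gf)\le0$. Hence $s\le gf$, which is the upper bound in (6).

*Lower bound.* By Proposition 3.1(3), we may again take $\Theta=\mathbb R^d$ and $V$ smooth. Start (5) at a deterministic point and fix a horizon $T$. Now define $J_{s,t}$ with $H+\rho I$ in place of $H$. For each common path, let $G$ be the Volterra operator on $L^2([0,T];\mathbb R^d)$ with kernel

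$$G(t,s)=\mathbb E[J_{s,t}\mid B^c],\qquad s\le t.$$

Set $Q=(I-\rho G)^{-1}$ and $K=GQ$, so that $Q=I+\rho K$. The kernels of $G$ and $K$ are continuous on $\{s\le t\}$ and equal $I$ on the diagonal.

The mean $m$ does not depend on $B^p$, so the derivative of $X_t$ with respect to $B^p$ is $\sqrt{2\kappa}\,J_{s,t}$. Next, shift $B^c$ in the direction $\int_0^\cdot h$. Since $H$ is bounded and Lipschitz, Gronwall's lemma shows that the difference quotients of $X$ are uniformly bounded and converge to the solution of

$$\dot\xi=-(H(X)+\rho I)\xi+\rho\,\bar\xi+\sqrt{2r}\,h,\qquad\xi_0=0,\qquad\bar\xi=\mathbb E[\xi\mid B^c].$$

Thus $\bar\xi=G(\rho\bar\xi+\sqrt{2r}\,h)$, and the derivative of $m_t$ with respect to $B^c$ is $\sqrt{2r}\,K(t,s)$. Apply the left inequality of (2) to $X_t$ given $B^c$, and the right inequality to $m_t$. With $|\cdot|_{\rm HS}$ the Hilbert–Schmidt norm, we obtain

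$$\int_0^T\mathbb E\operatorname{Var}(\mu_t)\,dt\ge2\kappa\,\mathbb E|G|_{\rm HS}^2,\qquad\int_0^T\operatorname{Var}(m_t)\,dt\le2r\,\mathbb E|K|_{\rm HS}^2.\tag{12}$$

We compare these norms for a fixed common path. For deterministic $h$, the function $y_t=\int_0^tJ_{s,t}h_s\,ds$ solves $\dot y=h-(H(X)+\rho I)y$ with $y_0=0$. Hence $\int_0^T\langle h,y\rangle\ge(\alpha+\rho)\int_0^T|y|^2$. Averaging over $B^p$ and using Jensen's inequality gives

$$R:=\tfrac12(G+G^*)-(\alpha+\rho)G^*G\succeq0.$$

From $GQ=K$ and $Q=I+\rho K$, we compute

$$Q^*RQ=\tfrac12(K+K^*)-\alpha K^*K.$$

In particular, $K+K^*\succeq0$, and so $QQ^*=I+\rho(K+K^*)+\rho^2KK^*\succeq I$.

The operators $\frac12(G+G^*)$ and $\frac12(K+K^*)$ are positive and have continuous kernels equal to $I/2$ on the diagonal. By Mercer's theorem, both have trace $dT/2$. Therefore

$$\frac{dT}2-\alpha|K|_{\rm HS}^2=\operatorname{tr}\big(R^{1/2}QQ^*R^{1/2}\big)\ge\operatorname{tr}R=\frac{dT}2-(\alpha+\rho)|G|_{\rm HS}^2.$$

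So $\alpha|K|_{\rm HS}^2\le(\alpha+\rho)|G|_{\rm HS}^2$. Inserting this in (12), dividing by $T$, and letting $T\to\infty$ proves the lower bound.

*Item 1.* In the stated example, $m$ and $X-m$ are Ornstein–Uhlenbeck processes, with $F=rd/\alpha$ and $S=\kappa d/(\alpha+\rho)$. For $\rho=0$, (10) shows that equality holds exactly when $p_1=1$. In that case $\nu$ is Gaussian, which forces $\Theta=\mathbb R^d$ and $V$ quadratic. The converse follows from linearity.

*Item 2.* By (10), $rS/(\kappa F)\to\sum_nnp_n$ as $\kappa\to0$. This sum is at most $2$, so $X_0$ is Malliavin differentiable. Let $E_t$ be the event that $X$ stays in $(0,1)$ during $[-t,0]$. On $E_t$, small shifts of the noise within $[-t,0]$ cause no reflection, so $D_sX_0=\sqrt2\,e^{\alpha s}$ for almost every $s\in[-t,0]$. By (1),

$$v\sum_nnp_n\ge2\int_0^\infty e^{-2\alpha t}\,\mathbb P(E_t)\,dt.$$

As $\alpha\to0$, we have $v\to1/12$, and $\mathbb P(E_t)$ tends to the probability that $\sqrt2B$, started uniformly, stays in $(0,1)$ up to time $t$. The mean exit time of this process is $\int_0^1x(1-x)/2\,dx=1/12$. Fatou's lemma gives $\liminf_{\alpha\to0}\sum_nnp_n\ge2$.

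*Item 3.* For $\rho=0$, the centered variable $X_0$ is an odd functional of $B$, so $p_2=0$. The first inequality in (11) then gives the stated constant. For $\rho>0$, the point $\bar m$ is the center of symmetry. The comparison potential is therefore symmetric, and the comparison argument applies with the smaller value of $g$. ∎

### A.4 Proof of Corollary 3.4

First let the law $\nu$ of $X$ have a smooth potential as in A.2. Let $A=-L+H$ act on vector fields, and let $\bar J_t=\mathbb EJ_{0,t}$, whose entries are $\langle e_i,e^{-tA}e_j\rangle$. The proof of (9), applied entrywise, gives $\int_0^\infty\bar J_t\,dt=\operatorname{Cov}(X)=I$. Since $e^{-tA}\preceq A^{-1}/(et)$, we have $0\preceq\bar J_t\preceq\min\{1,1/(et)\}I$. By (2) and $p_1\ge1/4$,

$$\frac d8\le\int_0^\infty\operatorname{tr}(\bar J_t^2)\,dt\le\int_0^6\operatorname{tr}\bar J_t\,dt+\frac d{6e}.$$

Hence $\int_0^6\operatorname{tr}\bar J_t\,dt\ge d/16$, and so $\langle I,(\mathcal A_1+\frac16)^{-1}I\rangle\ge d/(16e)\ge d/44$.

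The variational form of (9) is

$$\operatorname{Var}(\nu)=\sup_{M\in C_c^\infty}\int\big(2\operatorname{tr}M-|\nabla M|^2-\operatorname{tr}(M^\top HM)\big)\,d\nu.$$

Apply it to the conditional law of $X$ given $X+\sqrt6Z$, whose potential has Hessian $H+I/6$. Average over the observation with $M$ fixed, and then optimize over $M$. The expected conditional variance is thus at least $\langle I,(\mathcal A_1+\frac16)^{-1}I\rangle\ge d/44$.

Every log-concave law with identity covariance is a $W_2$ limit of laws of the above kind. The denoising error is an infimum of $W_2$-continuous functionals, indexed by bounded continuous estimators. It is therefore upper semicontinuous, and the bound passes to the limit. ∎

### A.5 Proof of Corollary 4.1

Let $\varepsilon=\tau(\sigma_c^2+\sigma_p^2)/2$. In the variable $(\theta-\theta^*)/\sqrt\varepsilon$, iteration (7) is (4) with

$$V(x)=\tfrac12|Wx|^2,\qquad\kappa=\frac{\sigma_p^2}{\sigma_c^2+\sigma_p^2},$$

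and constraint set $(\Theta-\theta^*)/\sqrt\varepsilon$. The ratio $S_\tau/F_\tau$ is unchanged.

Take any $\tau_j\to0$ and any bounded sequence $\theta_j^*\in\Theta$. The rescaled sets $\Theta_j$ contain $\Theta-\theta_j^*$ for large $j$. Along a subsequence, they therefore contain a fixed ball with center $x_0$ and radius $\delta>0$. By Arzelà–Ascoli, we may also assume that their distance functions converge locally uniformly to that of a closed convex set $\Theta_\infty$, which contains the same ball.

We claim that the rescaled spread and fluctuation converge to those of the flow on $\Theta_\infty$. By the argument of A.1, it suffices to compare the schemes on $\Theta_j$ and $\Theta_\infty$ over a bounded time interval, with the same constant input and deterministic start. Let $p=\operatorname{proj}_{\Theta_j}x$ and $q=\operatorname{proj}_{\Theta_\infty}y$. The variational inequalities for these projections give

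$$|p-x_0|^2\le|x-x_0|^2-2\delta|x-p|,$$

$$|p-q|^2\le|x-y|^2+2|x-p|\operatorname{dist}(q,\Theta_j)+2|y-q|\operatorname{dist}(p,\Theta_\infty).$$

The first inequality also holds for $(y,q)$. Summing it along either scheme bounds the expected total length of the projection steps, uniformly in $j$. Together with Doob's and Gronwall's inequalities, it also bounds the fourth moment of the maximum of the iterates. The distances in the second inequality thus tend to zero in probability, uniformly over the time interval. Summing that inequality shows that the difference of the two schemes tends to zero in probability, and hence in $L^2$. This proves the claim.

For the limit flow, $S+F>0$, since a solution with nonzero quadratic variation is not constant. Theorem 3.2 then gives $F>0$ and the stated bounds along the subsequence, with $\alpha=\sigma_{\min}(W)^2$. Since the original sequence was arbitrary, the bounds hold uniformly. ∎
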